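# The Critical Rate for Packet Forwarding on a Path with a Locally Bursty Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider packet forwarding on a directed path of $n$ unit-capacity links against Rosenbaum's *locally bursty adversary*, with rate $\rho\le 1$, global burst $\sigma$, and local burst $B\ge1$ at each buffer. For a single destination, buffers of size $O(B\log n+\sigma)$ are known to suffice. We determine exactly the rates at which this guarantee extends to any fixed number $d$ of destinations. Let
$$F(d)=\sum_{j=1}^{d}2^{-\lceil\log_2 j\rceil}=1+\tfrac12+\tfrac14+\tfrac14+\tfrac18+\cdots\quad(d\text{ terms}).$$
If $\rho\le 1/F(d)$, a centralized online protocol that knows the destinations uses buffers of size $O(d(B\log n+\sigma+d))$. For fixed $d$ and fixed $\rho>1/F(d)$, some placement of the destinations forces buffers of size $\Omega(Bn^{1/\lceil\log_2 d\rceil})$, even offline. The critical rates are thus $1,\frac23,\frac47,\frac12,\frac8{17},\dots$. With two destinations, the worst-case online requirement jumps from $\Theta(B\log n+\sigma)$ to $\Theta(Bn+\sigma)$ as the rate passes $2/3$.

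The same function governs the single-destination path at rate $1$, where the known bounds differ by a factor of $\log B$. We show that the optimal buffer size for deterministic centralized online protocols is either $\lceil BF(n)\rceil+\sigma+1$ or one packet more.

## 1 Introduction

A packet that cannot cross its next link must wait in a buffer. Once routes are fixed, the memory a network needs depends on the traffic it admits and on the rule that decides when each packet moves. In this paper we study how heavily a path can be loaded before that memory must grow polynomially with the length of the path.

Adversarial queueing theory, due to Borodin et al. [2], follows the network calculus of Cruz [3] in describing traffic by a rate $\rho$ and a burst $\sigma$. In any $t$ consecutive rounds, at most $\rho t+\sigma$ new packets may request any one link. Buffer space on unit-capacity paths is well understood in this model. For a single destination and rate $1$, Miller and Patt-Shamir [7] showed that the centralized optimum is $\sigma+2$. Dobrev et al. [4] and Patt-Shamir and Rosenbaum [9] showed that the local optimum is $\Theta(\log n+\sigma)$, attained by the odd-even downhill (OED) protocol. For $d$ destinations, Miller, Patt-Shamir and Rosenbaum [8] proved that space $1+d+\sigma$ suffices at every rate $\rho\le1$, and that lower rates improve the dependence on $d$. In particular, the centralized requirement is bounded independently of $n$ when $d$ is fixed.

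Rosenbaum [10] introduced the *locally bursty adversary*, which has an additional allowance of $B$ packets at every injection site. Such traffic arises when flows are packetized or small packets are bundled. For a single destination, he gave an upper bound of $O(B\log n+\sigma)$ for OED and, at rate $1$, a lower bound of $\Omega(B\log_B n+\sigma)$ for all online protocols. So although this adversary can inject $Bn$ packets at once, it costs only logarithmic space. It is natural to ask whether the bounds of [8] and [10] can be combined, so that local bursts remain cheap when there are a few destinations.

### 1.1 Our Contributions

We show that the bounds can be combined precisely up to the **critical rate** $\rho_d=1/F(d)$. The function $F(d)$ equals $1+\frac12\log_2 d$ at powers of two and is linear between them.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
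| $\rho_d$ | 1 | 2/3 | 4/7 | 1/2 | 8/17 | 4/9 | 8/19 | 2/5 |

In Section 3 we give a deterministic centralized online protocol, the *quota protocol*. For any known set of $d$ destinations and any $\rho\le\rho_d$, including the critical rate itself, it uses space $O(d(B\log n+\sigma+d))$ (Theorem 1).

In Section 5 we show that the rate cannot be raised. For $\rho_d<\rho\le1$ and large $n$, there is a placement of $d$ destinations and an injection pattern with $\sigma=0$ on which every schedule needs space
$$\tfrac1{32}(\rho-\rho_d)\,B\,n^{1/\lceil\log_2d\rceil}$$
(Theorem 3). Since $\rho_d\to0$, every fixed positive rate requires polynomial space for some constant number of destinations.

We also close the gap between the bounds of [10] on the single-destination path at rate $1$. A centralized online protocol that knows $B$ and $\sigma$ uses space at most $\lceil BF(n)\rceil+\sigma+2$ (Theorem 2). Every online protocol, even a randomized one, can be forced by an oblivious adversary to an expected maximum load of $BF(n)+\sigma+1$ (Theorem 4). For $n$ a power of two, the optimum is therefore $\frac B2\log_2 n+B+\sigma+O(1)$.

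### 1.2 Discussion of Our Results

The transition occurs because the local burst condition is checked separately on each link. A large burst must be offset by a quiet period, but one link may have its quiet period before the burst and the next link after it. If there is little storage between the two links, neither quiet period is of use. Our results determine how much spare bandwidth is needed to overcome this effect.

We use several earlier ideas. Theorem 3 counts packets behind a moving position on the path, as does the lower bound in [8, Section 5]. That construction has constant bursts and a number of destinations that grows with $n$. Theorem 4 retimes the nested-interval adversary of [10]. Lemma 2.5 is a form of the logarithmic guarantee for longest-queue-first scheduling [1, 6]. Lemma 2.3 is a fractional statement about hitting nested intervals online. Even and Smorodinsky [5] studied that problem, and Zhou, Cao and Zhang [11, Appendix D] determined its exact randomized cost. We claim no novelty for these two lemmas, and prove them in the forms we need.

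Three questions remain. Our protocols are centralized, and we do not know whether a local protocol attains logarithmic space at the critical rate when $d\ge2$. The polynomial lower bound is tight for fixed $d\ge2$ and $\rho>2/3$, but we do not determine the exponent for $\rho_d<\rho\le2/3$. Finally, we treat only paths, and the critical rates for trees may differ.

## 2 Model and Preliminaries

The network is a directed path with edges $(i,i+1)$ for $i\in[n]=\{1,\dots,n\}$. Packets waiting to cross $(i,i+1)$ are stored in **buffer** $i$, so a route is an interval of buffers. Rounds are numbered $1,2,\dots$. In each round the adversary first injects packets. Then each buffer may forward one packet, which reaches the next buffer, or is delivered, at the end of the round.

The **load** of a buffer is the number of packets it holds between these two steps. The space used by an execution is the supremum of its loads. An **online** protocol may use the entire past of the network, and an **offline** schedule may also use the future.

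We describe $d$ destinations by buffers $0=w_0<w_1<\dots<w_d=n$. A packet has **type** $b$ if the last buffer on its route is $w_b$. **Segment** $m$ consists of the buffers $w_{m-1}+1,\dots,w_m$. The destinations are part of the network and are known to the protocol.

For an interval $T$ of rounds and a set $S$ of buffers, let $N_S^T(i)$ count the packets injected into $S$ during $T$ whose routes contain $i$. Throughout, $0<\rho\le1$, the parameters $B\ge1$ and $\sigma\ge0$ are integers, and $\log$ means $\log_2$.

**Definition 2.1** ([10]). An injection pattern belongs to $\mathcal L(\rho,\sigma,B)$ if, for all $T$, $S$ and $i$,
$$N_S^T(i)\le\rho|T|+\sigma+B|S|.\tag{1}$$

The following informal example explains the value $\rho_2=2/3$. Theorem 3 makes it precise.

**Example 2.2.** Take $M+2$ buffers and divide time into phases of length $BM/\rho$. One-hop packets arrive at rate $\rho$, into buffer $M+1$ in odd phases and into buffer $M+2$ in even phases. At the end of each odd phase, each of the first $M$ buffers receives $B$ packets bound for the end of the path. Each of the last two links has a quiet phase adjacent to each such burst, which is what (1) requires.

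At all times, however, one of these two links carries one-hop traffic. With small buffers, the long packets can therefore leave only at a rate of about $1-\rho$. They arrive at rate $\rho/2$, which is larger when $\rho>2/3$.

### 2.1 The Function $F$

For $0\le r\le2^k$, the definition of $F$ gives
$$F(2^k+r)=1+\frac k2+\frac r{2^{k+1}}.\tag{2}$$

**Lemma 2.3.** Each nonempty finite interval $I$ of integers can be assigned a probability distribution $\lambda_I$ on $I$ so that, for all nonempty intervals $J\subseteq I$ and all sets $X$,
$$\lambda_I(X)\le\lambda_J(X)+F(|I|)-F(|J|).$$

*Proof.* Write $|I|=2^k+r$ with $0\le r\le2^k$. Give weight $2^{-k-1}$ to each of the first $r$ and last $r$ points, and call these points light. Give weight $2^{-k}$ to the other $2^k-r$ points. The weights sum to $1$. When $|I|$ has two such representations, both give the uniform distribution.

By telescoping, it suffices to treat the case where $J$ is $I$ with one endpoint deleted. Choose the representation with $r\ge1$, so that $|J|=2^k+(r-1)$. The deleted point has weight $2^{-k-1}=F(|I|)-F(|J|)$. Every light point of $J$ is light in $I$, so no other point loses weight. ∎

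**Lemma 2.4.** For integers $1\le x\le u$, we have $x\,(F(u)-F(x))\ge\frac12\min\{x,u-x\}$.

*Proof.* By (2), $F(2x)-F(x)=\frac12$. Let $y=\min\{x,u-x\}$. The increments of $F$ are positive and nonincreasing, so $F(u)-F(x)\ge F(x+y)-F(x)\ge y/(2x)$. ∎

### 2.2 Counter Games

A **counter game** of rate $\rho$ has at most $n$ real counters, all initially $0$. In each round, nonnegative amounts are added to the counters. Then, if a largest counter is at least $\rho$, one such counter is **served**, meaning that $\rho$ is subtracted from it.

**Lemma 2.5.** Suppose that each set $S$ of counters receives at most $\rho|T|+\sigma+B|S|$ during each interval $T$. Then at the end of every round, every counter is at most
$$K=(B+2)(1+\lceil\log n\rceil)+\sigma.$$

*Proof.* Let $Q_i$ be the values at the end of round $t$. Put $\Phi(h)=\sum_i\max\{Q_i-h,0\}$, and let $\nu(h)$ be the number of $i$ with $Q_i>h-1$.

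Fix $h\ge1$. Let $s\le t$ be the last round in which no counter exceeded $h$ after the additions, with $s=0$ if there is none. Let $S$ be the set of counters that exceed $h$ at some moment in rounds $s+1,\dots,t$. In each of these rounds a counter exceeding $h$ is served, and it belongs to $S$. Hence $\sum_{i\in S}Q_i\le h|S|+\sigma+B|S|$.

Counters in $S$ end above $h-1$, since only counters above $h$ are served in these rounds. All other counters end at most $h$. Therefore
$$\Phi(h)\le\sum_{i\in S}(Q_i-h+1)\le\sigma+(B+1)\nu(h).$$
It follows that $\Phi(h-B-2)\ge\Phi(h)+(B+1)\nu(h)\ge2\Phi(h)-\sigma$. Starting from $\Phi(1)-\sigma\le(B+1)n$, induction gives
$$\Phi(1+j(B+2))-\sigma\le2^{-j}(B+1)n.$$
Take $j=\lceil\log n\rceil$ and use $\max_iQ_i\le h+\Phi(h)$. ∎

## 3 Quota Upper Bound

In this section we show that logarithmic space suffices up to the critical rate.

**Theorem 1.** For any $d$ destinations on a path of $n$ buffers, there is a deterministic centralized online protocol with the following property. Against every pattern in $\mathcal L(\rho,\sigma,B)$ with $\rho\le\rho_d$, all loads are at most
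$$d(K+2d+1)+1=O\big(d(B\log(2n)+\sigma+d)\big).$$

Since (1) only weakens as $\rho$ grows, we take $\rho=\rho_d$. Let $a_{i,b}^t$ be the number of packets of type *at least* $b$ injected into buffer $i$ in round $t$.

The protocol simulates one counter game for each link $w_e$. This game selects the source that $w_e$ would serve if it were the only bottleneck. Different games may disagree, so each buffer averages their selections using the distributions of Lemma 2.3. The spare capacity $1-\rho$ pays for the differences between these distributions.

For a nonempty interval $I\subseteq[d]$ and a set $X\subseteq[d]$, define
$$g(I,X)=F(d)-F(|I|)+\lambda_I(X).$$
Since $F(|I|)\ge1$, and by Lemma 2.3,
$$0\le g(I,X)\le F(d),\qquad g(I,X)\le g(J,X)\quad\text{for }J\subseteq I.\tag{3}$$

**Definition 3.1.** After the injections of round $t$, the **quota protocol** performs the following steps.

1. For each $e\in[d]$, play one round of a counter game of rate $\rho$ on counters $1,\dots,w_e$, adding $a^t_{i,e}$ to counter $i$. Let $p_e^t$ be the counter served, or $0$ if none is. Put $X_i^t=\{e:p_e^t\le i\}$.
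2. For each buffer $i$, in segment $m$ say, and each $b\in[m,d]$, compute the **quota**
$$q_{i,b}^t=\rho\,g([m,b],X_i^t).$$
Set $q^t_{i,d+1}=0$ and $q^t_{0,b}=0$.
3. Buffer $i$ keeps a credit, initially $0$, for each $b\in[m,d]$. Add $q^t_{i,b}-q^t_{i,b+1}$ to credit $b$. If some credit is now at least $1$, choose one such $b$, subtract $1$ from it, and issue a **permit** of type $b$.
4. A buffer with a permit of type $b$ forwards a packet of the largest type not exceeding $b$ that it holds, if there is one. Unused permits expire. A buffer without a permit does not forward.

The quota $q_{i,b}^t$ is the bandwidth that buffer $i$ offers to types $b$ and above. We first check that quotas are consistent with each other and with the link capacity.

**Lemma 3.2.** If $i$ lies in segment $m$, then $1\ge q^t_{i,m}\ge q^t_{i,m+1}\ge\dots\ge q^t_{i,d}\ge0$.

*Proof.* This follows from (3) and $\rho F(d)=1$. ∎

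Next we show that the quota of a buffer covers both its injections and the quota of its predecessor.

**Lemma 3.3.** If $i$ lies in segment $m$ and $b\in[m,d]$, then for every interval $T$,
$$\sum_{t\in T}\big(a^t_{i,b}+q^t_{i-1,b}-q^t_{i,b}\big)\le K.$$

*Proof.* We have $q^t_{i-1,b}\le\rho\,g([m,b],X^t_{i-1})$. This is an equality if $i-1$ lies in segment $m$. It follows from (3) if $i-1$ lies in segment $m-1$ or if $i=1$. Hence
$$q^t_{i,b}-q^t_{i-1,b}\ \ge\ \rho\,\lambda_{[m,b]}(X_i^t\setminus X^t_{i-1})\ =\ \sum_{e=m}^b\lambda_{[m,b]}(e)\,\rho\,\mathbf 1[p_e^t=i].\tag{4}$$

Fix $e\in[m,b]$. Game $e$ has a counter $i$, because $i\le w_m\le w_e$. Condition (1) at buffer $w_e$ is the hypothesis of Lemma 2.5 for this game, so the counter lies in $[0,K]$ at the end of every round. Therefore
$$\sum_{t\in T}\rho\,\mathbf 1[p^t_e=i]\ \ge\ \sum_{t\in T}a^t_{i,e}-K\ \ge\ \sum_{t\in T}a^t_{i,b}-K.$$
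Average this over $e$ with weights $\lambda_{[m,b]}(e)$ and apply (4). ∎

Let $\hat q^t_{i,b}$ be $1$ if buffer $i$ has a permit of type at least $b$ in round $t$, and $0$ otherwise. Set $\hat q^t_{0,b}=0$.

**Corollary 3.4.** Under the hypotheses of Lemma 3.3,
$$\sum_{t\in T}\big(a^t_{i,b}+\hat q^t_{i-1,b}-\hat q^t_{i,b}\big)\le K+2d.$$

*Proof.* By Lemma 3.2, the amounts added to a buffer's credits in one round are nonnegative and total at most $1$. If a permit is issued, the total credit does not increase over the round. Otherwise every credit is below $1$. Thus the total lies in $[0,d]$ at the end of every round.

The sum $\sum_{t\in T}(q^t_{i,b}-\hat q^t_{i,b})$ is the change during $T$ in the sum of credits $b,\dots,d$, so its absolute value is at most $d$. Apply this to buffers $i-1$ and $i$ in Lemma 3.3. ∎

*Proof of Theorem 1.* Fix a buffer $i$ in segment $m$. Let $W_b^t$ be the number of packets of type at least $b$ that it holds at the end of round $t$. We prove by downward induction on $b$ that, for all $t$,
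$$W_b^t\le(d-b+1)(K+2d+1).$$
The case $b=d+1$ is trivial.

Let $m\le b\le d$. Let $s\le t$ be the last round, possibly $0$, at whose end the buffer held no packet of type exactly $b$. Then $W_b^s=W_{b+1}^s$.

In each round $u\in[s+2,t]$, a packet of type $b$ is available for forwarding. By step 4, the buffer then sends exactly $\hat q^u_{i,b}$ packets of type at least $b$. In round $s+1$ it may send one fewer. In every round $u$, it receives at most $\hat q^u_{i-1,b}$ such packets from its predecessor. Corollary 3.4 with $T=[s+1,t]$ gives
$$W_b^t\le W_{b+1}^s+K+2d+1,$$
which completes the induction. The load in round $t$ is at most $W_m^t+1$. ∎

## 4 Single-Destination Upper Bound

For $d=1$ a different protocol comes within one packet of the optimum.

**Theorem 2.** On the single-destination path of $n$ buffers, for each $B$ and $\sigma$ there is a deterministic centralized online protocol whose loads against $\mathcal L(1,\sigma,B)$ are at most $\lceil BF(n)\rceil+\sigma+2$.

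The protocol simulates a fluid system. For each interval of buffers, it controls the fluid present plus the amount the adversary could still inject there. For $j\in[n]$, define
$$c(j)=\sigma+1+Bj,\qquad\Psi(j)=c(j)+Bj\,(F(n)-F(j)).$$

**Lemma 4.1.** If $1\le i\le j\le u\le\min\{n,i+j\}$, then $\Psi(u)\le\Psi(i)+\Psi(j)-c(i)$.

*Proof.* The right side minus the left side, divided by $B$, equals
$$(i+j-u)(F(n)-F(u))+i(F(u)-F(i))+j(F(u)-F(j))-(u-j).$$
The first term is nonnegative. For $x\in\{i,j\}$ we have $\min\{x,u-x\}\ge u-j$. By Lemma 2.4, the second and third terms are each at least $(u-j)/2$. ∎

Write $a^t(I)$ for the number of packets injected into $I$ in round $t$. The **reserve** of an interval $I$ in round $t$ is
$$R^t(I)=\min\big\{|T|+\sigma+B|J|-N_J^T(n)\big\},$$
where the minimum is over intervals $J$ with $I\subseteq J\subseteq[n]$ and over $T=[s,t]$ with $1\le s\le t$. The reserve can be computed online, is nondecreasing in $I$, and is nonnegative by (1). Put
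$$R_+^t(I)=\min\{c(|I|),\,R^t(I)+1\},\qquad R_+^0(I)=c(|I|).$$
Then
$$R^{t+1}(I)\le R^t_+(I)-a^{t+1}(I).\tag{5}$$
Indeed, one may either take $J=I$ and $T=\{t+1\}$, or extend a minimizing pair for $R^t(I)$ by one round.

For a vector $Q$, we write $Q(I)=\sum_{i\in I}Q(i)$. The next lemma is the forwarding step of the fluid system.

**Lemma 4.2.** Suppose $Q\ge0$ and $Q(I)+R^t(I)\le\Psi(|I|)$ for every interval $I$. Then there are $x_0=0$ and $x_1,\dots,x_n\in[0,1]$ such that $Q'(i)=Q(i)+x_{i-1}-x_i$ is nonnegative for every $i$, and $Q'(I)+R^t_+(I)\le\Psi(|I|)$ for every interval $I$.

*Proof.* Let $h(I)=\Psi(|I|)-R^t_+(I)$. Then $h(I)\ge0$ and $Q(I)\le h(I)+1$. Moreover, whenever $I\cup J$ is an interval,
$$h(I\cup J)\le h(I)+h(J).\tag{6}$$
To see this, assume $|I|\le|J|$. Then combine Lemma 4.1 with $R^t_+(I)\le c(|I|)$ and $R^t_+(J)\le R^t_+(I\cup J)$.

Start with $Q'=0$. For $i=1,\dots,n$ in turn, raise $Q'(i)$ to the largest value not exceeding $Q(i)+x_{i-1}$ that preserves all the inequalities $Q'(J)\le h(J)$. Set $x_i=Q(i)+x_{i-1}-Q'(i)\ge0$. It remains to show that each $x_i$ is at most $1$.

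If $x_i>0$, then some interval $J\ni i$ satisfies $Q'(J\cap[1,i])=h(J)$. Given $v_1$ with $x_{v_1}>0$, choose such an interval $J_1$ for $v_1$ and put $v_2=\min J_1-1$. Repeat until reaching an index $v_{p+1}$ with $x_{v_{p+1}}=0$.

The sets $J_\ell\cap[1,v_\ell]$ partition $I=[v_{p+1}+1,v_1]$. Each union $J_1\cup\dots\cup J_\ell$ is an interval, and the full union $U$ contains $I$. By (6),
$$Q(I)-x_{v_1}=Q'(I)=\sum_{\ell=1}^ph(J_\ell)\ge h(U)\ge Q(U)-1\ge Q(I)-1.$$
Thus $x_{v_1}\le1$. ∎

*Proof of Theorem 2.* The fluid system starts empty. In round $t$ we add the injections, obtaining $Q^t$, and then apply Lemma 4.2, obtaining flows $x_i^t$. By (5) and $c\le\Psi$, the hypothesis of the lemma holds in every round. In particular,
$$Q^t(i)\le\Psi(1)=BF(n)+\sigma+1.$$

Let $Y_i^t=\sum_{s\le t}x_i^s$ and $y_i^t=\lfloor Y_i^t\rfloor-\lfloor Y_i^{t-1}\rfloor\in\{0,1\}$. The real buffer $i$ forwards in round $t$ exactly when $y_i^t=1$ and it is nonempty. Define
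$$Z_i^t=\sum_{s\le t}a^s(i)+\lfloor Y^t_{i-1}\rfloor-\lfloor Y^t_i\rfloor.$$
This integer differs by less than $1$ from the fluid in buffer $i$ at the end of round $t$, so it is nonnegative.

By induction on $t$, the real buffer holds at most $Z_i^t+1$ packets at the end of round $t$. If $y_i^t=1$ and the buffer is empty, it ends the round with at most one packet. Otherwise it sends exactly $y_i^t$ packets and receives at most $y_{i-1}^t$ from its predecessor, so its content grows by no more than $Z_i$ does.

The load in round $t$ is therefore at most $Z_i^{t-1}+a^t(i)+1<Q^t(i)+2\le BF(n)+\sigma+3$. Since the load is an integer, the theorem follows. ∎

## 5 Lower Bounds on Buffer Size

### 5.1 Above the Critical Rate

We now show that the rate in Theorem 1 is the best possible for every $d\ge 2$.

**Theorem 3.** Let $d\ge2$, $k=\lceil\log d\rceil$, $\rho_d<\rho\le1$ and $n\ge2\cdot4^k$. There are $d$ destinations on the path of $n$ buffers and a pattern in $\mathcal L(\rho,0,B)$ on which every schedule, online or offline, uses space at least
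$$\tfrac1{32}(\rho-\rho_d)\,B\,n^{1/k}.$$

The construction nests copies of Example 2.2 along a binary tree, with much shorter time scales at deeper nodes.

*Proof.* Let $M$ be the largest even integer with $2M^k\le n$. Then $M\ge4$ and $M\ge\frac12(n/2)^{1/k}\ge n^{1/k}/4$.

**The network.** Consider the binary tree on nodes $1,\dots,2d-1$ in which each $v\le d-1$ has children $2v$ and $2v+1$. It has $d$ leaves. Node $v$ has depth $\lfloor\log v\rfloor$, which is at most $k$, and at most $k-1$ if $v$ is internal.

Give each node $v$ a **block** of $n_v$ consecutive buffers. Here $n_v=1$ for a leaf, and $n_v=M^{k-j}$ for an internal node of depth $j$. Arrange the blocks in preorder. The **span** of $v$ is the union of the blocks in its subtree. It is an interval that begins with the block of $v$ and ends with a leaf buffer. The **tail** of $v$ is its span without its own block. For internal $v$,
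$$|\mathrm{tail}(v)|\le n_v\sum_{i\ge1}(2/M)^i\le4n_v/M.\tag{7}$$
The span of the root thus has at most $2M^k\le n$ buffers. Put any remaining buffers, unused, at the start of the path. The leaf buffers are $w_1,\dots,w_d$.

**The injections.** We describe the pattern in continuous time. A **run** of $v$ is a half-open time interval $[\alpha,\beta)$. Its length is $B/\rho$ if $v$ is a leaf and $2Bn_v/\rho$ otherwise. Runs of the root follow one another forever, starting at time $1$.

The first half of each run of an internal node is tiled by runs of its left child, and the second half by runs of its right child. The lengths fit: a half holds $M/2$ runs of an internal child, or $n_v$ runs of a leaf child. Exactly one leaf is running at any time.

Each run of $v$ contains one **burst**. It occurs at the start of the run if $v$ is a leaf, and at the midpoint otherwise. The burst places $B$ packets in each buffer of the block of $v$, and their routes end at the last buffer of the span of $v$. A burst at time $\theta$ is injected in round $\lceil\theta\rceil$. At least $B/\rho\ge1$ time units of the run remain after $\theta$, so $\lceil\theta\rceil$ lies in the same run.

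*Claim 1. The pattern belongs to $\mathcal L(\rho,0,B)$.*

*Proof of Claim 1.* Fix a buffer $i$ in the block of a node $u$. Only bursts of $u$ and its ancestors use $i$. Assign to each such burst, of node $v$ say, a **window** inside its run:

- If $v=u$, the window is the part of the run from the burst onward.
- If $v$ is a proper ancestor of $u$, the window is the half of the run given to the child whose subtree does not contain $u$.

A burst of $Bn_v$ packets has a window of length $Bn_v/\rho$. It occurs at an endpoint of its window, and for this fixed $i$, which endpoint depends only on $v$.

The windows are pairwise disjoint. Windows of the same node lie in different runs. All runs of a deeper node on the path to $u$ lie in the halves of the runs of $v$ that were not chosen as windows.

Now fix $S$ and $T=[s,t]$. The bursts injected during $T$ occur at times in $(s-1,t]$. Those whose windows lie within $[s-1,t]$ contain at most $\rho|T|$ packets in total. By disjointness, at most two others remain. One has a window that starts at the burst and ends after $t$, and the other has a window that ends at the burst and starts before $s-1$. These two belong to different nodes, and hence to disjoint blocks. Together they put at most $B|S|$ packets into $S$. This proves Claim 1.

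**The count.** Fix a schedule with all loads at most $H<\infty$. The **active** buffer in round $t$ is the buffer of the leaf running at time $t$. A packet is **pending** in round $t$ if, just before forwarding, the remaining part of its route contains the active buffer.

Every packet is pending in the round of its injection. A packet that is pending in round $t$ but not in round $t+1$ either was forwarded by the active buffer in round $t$, or stopped being pending because the active buffer changed. In the second case we say that it **escapes**.

*Claim 2. The escapes can be charged to runs of internal nodes so that each run of $z$ is charged at most $8Hn_z/M$.*

*Proof of Claim 2.* Every leaf run contains an integer. So if the active buffer changes from $x$ in round $t$ to $y\ne x$ in round $t+1$, these rounds lie in consecutive leaf runs. The common endpoint of these leaf runs is either the midpoint of a run of an internal node $z$, or the end of a run of an internal node $z$ that is immediately followed by another run of $z$. Charge the change to that run. Both $x$ and $y$ lie in the tail of $z$, and each run is charged at most two changes.

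Consider a packet that escapes at this change. In round $t+1$ its remaining route contains $x$ but not $y$. Suppose it is stored to the left of the tail of $z$. It then comes from a node whose span contains $x$ and whose block is outside that tail, that is, from $z$ or an ancestor of $z$. But then its remaining route contains the whole tail, including $y$, a contradiction.

So every escaping packet is stored in the tail of $z$. By (7), there are at most $4Hn_z/M$ of them per change. This proves Claim 2.

Consider an initial sequence of complete root runs, of total length $\tau$. The leaves inject $\rho\tau$ packets. An internal node of depth $j$ runs for a total time of $2^{-j}\tau$, and it injects $\rho/2$ packets per unit of running time. The internal nodes therefore inject
$$\rho\tau\sum_{v=1}^{d-1}2^{-1-\lfloor\log v\rfloor}=\rho\tau\sum_{v=1}^{d-1}2^{-\lceil\log(v+1)\rceil}=\rho\tau\,(F(d)-1)$$
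packets. A run of an internal node $z$ injects $Bn_z$ packets, so by Claim 2 the number of escapes is at most $8H/(BM)$ times this total.

Each injected packet is forwarded by an active buffer, escapes, or is still pending in the last round. The first alternative accounts for at most one packet per round, and the third for at most $Hn$ packets. Hence
$$\rho\tau F(d)\le(\tau+1)+\frac{8H}{BM}\,\rho\tau\,(F(d)-1)+Hn.$$
Divide by $\tau F(d)$ and let $\tau\to\infty$. This gives $\rho-\rho_d\le8H/(BM)$, and the theorem follows from $M\ge n^{1/k}/4$. ∎

### 5.2 A Single Destination

The adversary of [10] shrinks its interval by a factor of $2B$ in each phase. With longer phases, a factor independent of $B$ suffices.

**Theorem 4.** On the single-destination path of $n$ buffers there are distributions over injection patterns, independent of the protocol, against which every centralized randomized online protocol has expected maximum load at least

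1. $BF(n)+\sigma+1$ within $2Bn$ rounds, using patterns in $\mathcal L(1,\sigma,B)$;
2. $B\big(1+\frac12\lfloor\log_pn\rfloor\big)+\sigma$, where $p=2\lceil1/\rho\rceil$, using patterns in $\mathcal L(\rho,\sigma,B)$.

*Proof.* To *fill* an interval is to inject $B$ packets into each of its buffers in one round. An interval loses at most one packet per round. Each random choice below is uniform and independent of the execution so far.

For part 1, write $n=2^k+r$ with $0\le r<2^k$. The adversary acts as follows.

- In round $1$, fill $[n]$.
- After $B2^k$ further rounds, fill $I_k$, chosen at random as the first or the last $2^k$ buffers.
- For $j=k-1,\dots,0$, after $B2^j$ further rounds, fill a random half $I_j$ of $I_{j+1}$.

This takes $1+B(2^{k+1}-1)\le2Bn$ rounds. Let $\mu_j$ be the expected average load in $I_j$ just after it is filled.

Just before $I_k$ is filled, at least $Br$ packets remain in the path, and the two candidates for $I_k$ cover the path. Thus $\mu_k\ge B+Br/2^{k+1}$. While the adversary waits to fill $I_j$, the average load of $I_{j+1}$ drops by at most $B/2$. Thus $\mu_j\ge\mu_{j+1}+B/2$. By (2), $\mu_0\ge BF(n)$. Together with the last fill, the adversary injects $\sigma+1$ extra packets into the single buffer of $I_0$.

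To check (1), fix $S$ and a nonempty $T$. The first fill in $T$ puts at most $B|S|$ packets into $S$. Each later fill contains as many packets as there are rounds since the previous fill, so the later fills contribute at most $|T|-1$. With the extra packets, the total is at most $|T|+\sigma+B|S|$.

For part 2, let $k=\lfloor\log_pn\rfloor$ and fill an interval $I_k$ of $p^k$ buffers. For $j=k-1,\dots,0$, wait $B|I_{j+1}|/2$ rounds and fill a random one, $I_j$, of the $p$ equal subintervals of $I_{j+1}$. Add $\sigma$ extra packets to the last fill. Now $\mu_k\ge B$ and again $\mu_j\ge\mu_{j+1}+B/2$. The wait before filling $I_j$ is at least $B|I_j|/\rho$, so (1) follows as before. ∎

### 5.3 Consequences

Let $\mathrm{Buf}_d(n,\rho,\sigma,B)$ be the least space that a deterministic centralized online protocol can guarantee against $\mathcal L(\rho,\sigma,B)$, for the worst placement of at most $d$ destinations on a path of $n$ buffers.

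**Corollary 5.1.** Fix $d\ge1$ and $0<\rho\le1$. For $n\ge2$, with constants depending only on $d$ and $\rho$:

1. If $\rho\le1/F(d)$, then $\mathrm{Buf}_d=\Theta(B\log n+\sigma)$.
2. If $\rho>1/F(d)$, then $\mathrm{Buf}_d=\Omega(Bn^{1/\lceil\log d\rceil}+\sigma)$.
3. If $d\ge2$ and $\rho>2/3$, then $\mathrm{Buf}_d=\Theta(Bn+\sigma)$.

*Proof.* Part 1 combines Theorems 1 and 4. Injecting $B+\sigma$ packets into one buffer shows that $\mathrm{Buf}_d\ge B+\sigma$. Together with Theorem 3, this gives part 2. The same argument with two destinations gives the lower bound in part 3.

For the upper bound in part 3, take $S=[n]$ in (1). Every pattern in $\mathcal L(\rho,\sigma,B)$ then obeys the classical bound with rate $\rho$ and burst $\sigma'=\sigma+Bn$. By [8, Proposition 3.2], a deterministic online protocol serves every such pattern with $\rho\le1$ and $d$ destinations in space $1+d+\sigma'$. ∎

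**Corollary 5.2.** For all $n\ge1$, $B\ge1$ and $\sigma\ge0$,
$$\lceil BF(n)\rceil+\sigma+1\ \le\ \mathrm{Buf}_1(n,1,\sigma,B)\ \le\ \lceil BF(n)\rceil+\sigma+2.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, fix a deterministic protocol. Some pattern in part 1 of Theorem 4 attains at least the expected maximum load, and loads are integers. ∎

## References

[1] A. Bar-Noy, A. Freund, S. Landa, and J. Naor. Competitive on-line switching policies. *Algorithmica* 36(3), 2003.

[2] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson. Adversarial queuing theory. *Journal of the ACM* 48(1), 2001.

[3] R. L. Cruz. A calculus for network delay, Part I: Network elements in isolation. *IEEE Transactions on Information Theory* 37(1), 1991.

[4] S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny. Optimal local buffer management for information gathering with adversarial traffic. *SPAA*, 2017.

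[5] G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Applied Mathematics* 178, 2014. arXiv:1207.2598.

[6] R. Fleischer and H. Koga. Balanced scheduling toward loss-free packet queuing and delay fairness. *Algorithmica* 38(2), 2004.

[7] A. Miller and B. Patt-Shamir. Buffer size for routing limited-rate adversarial traffic. *DISC*, 2016. arXiv:1707.03856.

[8] A. Miller, B. Patt-Shamir, and W. Rosenbaum. With great speed come small buffers: Space-bandwidth tradeoffs for routing. *PODC*, 2019. Numbering follows arXiv:1902.08069.

[9] B. Patt-Shamir and W. Rosenbaum. The space requirement of local forwarding on acyclic networks. *PODC*, 2017.

[10] W. Rosenbaum. Packet forwarding with a locally bursty adversary. *DISC*, 2022. arXiv:2208.09522.

[11] M. Zhou, Y. Cao, and Z. Zhang. Optimal online hitting set for disks via Delaunay graphs. arXiv:2611.31034, 2026.
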